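# The Number of Events Needed for an "Always" Task under Unknown Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many events are needed to enforce a signal temporal logic "always" task through a prescribed performance funnel when the drift of a fully actuated system is unknown. The input is held between events, and an event occurs when the state leaves a box or a timer expires. Controllers are deterministic, receive exact samples, know bounds on the uncertainty, and respect a fixed, sufficiently small minimum inter-event time. For state dimension $n\ge4$, a constant input matrix and no noise, the minimax number of events up to time $T$ is of order $T/\ln T$ for Lipschitz drifts, and of order $\ln T$ for drifts with a Lipschitz derivative. In the Lipschitz case, small noise of size $W$ adds order $T/\ln(1/W)$ events. The upper bounds hold in every dimension. For noise-free scalar systems, the number of events can grow arbitrarily slowly.

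## I. Introduction

Prescribed performance control [1] enforces a signal temporal logic (STL) task [2] by confining its robustness to a funnel [3]. Lindemann, Maity, Baras and Dimarogonas [4] gave an event-triggered version of this method for fully actuated systems whose drift is known only to be locally Lipschitz. Their rule fires when the state has moved too far or too much time has passed. Its timer is bounded, so an "always" task costs a number of events linear in the horizon, even without noise. A controller that knew the drift could instead cancel it at one safe point and stop communicating. This suggests a question: how many events does ignorance of the drift cost?

Work on sampled and event-triggered funnel control [5], [6] and on barrier functions [7] provides admissible sampling periods or positive minimum inter-event times. Such guarantees give linear bounds on the event count. Arbitrary schedules are also treated in [6], but with a funnel whose shift may be unbounded. Event-triggered learning [8] economizes on model updates while the feedback runs continuously. The closest impossibility results are those of Xie and Guo [9] and Xue and Guo [10], who limit the uncertainty that feedback can handle in scalar discrete-time and periodically sampled systems. We are not aware of an earlier minimax event count for an unknown drift under state-dependent triggering.

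The main contribution is such a count. Without noise, it is of order $T/\ln T$ for Lipschitz drifts when $n\ge4$ and the input matrix is constant. One more derivative reduces it to $\ln T$. The lower bounds are the harder part, because event times carry information [11] and a controller can retrace old trajectories. In dimension one these effects destroy both lower bounds. We construct the unfavorable drift along the closed-loop trajectory, as is done in [9], [10]. The new ingredient is a geometric argument that keeps each sample away from the earlier trajectory. Our controllers use Lipschitz interpolation [12] and the idea of the secant method [13].

Section II fixes notation and Section III poses the problem. Section IV states the main result and constructs the controllers. Section V proves the lower bounds, and Section VI concludes.

## II. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(p,r)$ for a closed Euclidean ball, $\operatorname{Lip}$ for the Lipschitz constant, and $g^+:=g^T(gg^T)^{-1}$. For a $C^1$ map, $\|h\|_{1,1}:=\sup|h|+\operatorname{Lip}h+\operatorname{Lip}Dh$. Positive constants $c,C$ may change between occurrences. Kirszbraun's theorem [14] states that a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to all of $\mathbb R^n$ with the same constant.

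Consider
$$\dot x=f(x)+g(x)u+w(t),\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$
where $w$ is piecewise continuous and $|w(t)|\le W$. For $L>0$, define
$$\mathcal F_L:=\{f:\operatorname{Lip}f\le L,\ |f(x_0)|\le L\},\qquad \mathcal F_L^1:=\{f\in\mathcal F_L\cap C^1:\operatorname{Lip}Df\le L\}.$$

**Assumption 1.** The map $g$ is locally Lipschitz and $gg^T$ is positive definite everywhere. The controller knows $g$, $L$ and $W$, but not $f$.

On a bounded set, every locally Lipschitz drift agrees with a member of some $\mathcal F_L$.

### A. Signal Temporal Logic and Prescribed Performance

Let $\psi$ be a conjunction of predicates with robustness function $\rho:\mathbb R^n\to\mathbb R$, so that $\rho(x)>0$ implies $\psi$. The task $G_{[a,\infty)}\psi$ asks that $\psi$ hold at all times $t\ge a$. Following [3], [4], it is enforced through the funnel
$$\rho_{\max}-\gamma(t)<\rho(x(t))<\rho_{\max},\qquad t\ge0,\tag{2}$$
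where $\gamma(t)=(\gamma_0-\gamma_\infty)e^{-lt}+\gamma_\infty$ with $\gamma_0\ge\gamma_\infty>0$ and $l\ge0$. If $\gamma(a)<\rho_{\max}$, then (2) implies the task.

### B. Event-Triggered Control

Let $t_0=0$ and $x_i:=x(t_i)$. A *controller* is any deterministic map from histories $(t_0,x_0,\dots,t_i,x_i)$ to an input $u_i$ and thresholds $\delta_i,h_i\in(0,\infty]$. The input $u_i$ is held until
$$t_{i+1}:=\inf\{t>t_i:\ \|x(t)-x_i\|_\infty\ge\delta_i\ \text{ or }\ t-t_i\ge h_i\}.\tag{3}$$
This is the rule of [4], with non-strict inequalities and independently chosen thresholds. Let $N(T):=\#\{i\ge0:t_i\le T\}$.

## III. Problem Definition

**Assumption 2.** The function $\rho$ is concave, $\{\rho>0\}$ is bounded, $0<\rho_{\max}<\sup\rho$, and (2) holds at $t=0$.

These conditions are also imposed in [4]. By concavity, all superlevel sets of $\rho$ are bounded. Let $D$ be the diameter of $\{\rho>\rho_{\max}-\gamma_0\}$.

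Fix $\tau>0$. A controller is *admissible for* $(\mathcal F,W)$ if (2) holds and $t_{i+1}-t_i\ge\tau$ for all $i$, for every $f\in\mathcal F$ and every noise bounded by $W$. The minimum inter-event time prevents the controller from reading off the drift from two arbitrarily close samples.

**Problem 1.** Determine the order of
$$N^*(T;\mathcal F,W):=\inf_{\text{admissible controllers}}\ \sup_{f\in\mathcal F,\ |w|\le W}N(T).$$

## IV. Control Synthesis

We first state the result. The symbol $\asymp$ denotes two-sided bounds with positive constants independent of $T$ and $W$, and $T/\ln(1/W):=0$ for $W=0$.

**Theorem 1 (Main Result).** *Under Assumptions 1 and 2, there are $\tau_0>0$ and $W_0\in(0,1/2)$ such that the following holds for each $\tau\in(0,\tau_0]$. If $n\ge4$ and $g$ is constant, then for $T\ge2$ and $0\le W\le W_0$,*
$$N^*(T;\mathcal F_L,W)\asymp\frac{T}{\ln T}+\frac{T}{\ln(1/W)},\qquad N^*(T;\mathcal F_L^1,0)\asymp\ln T.$$
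*If $n=1$, then for each nonnegative, nondecreasing, unbounded function $\alpha$, some controller admissible for $(\mathcal F_L,0)$ has $N(T)\le C+\alpha(T)$ for all $T$ and all $f\in\mathcal F_L$.*

The proof has three parts. Lemmas 1 and 2 reach a safe ball and measure the drift there. Theorem 2 converts these measurements into long holding times. Theorem 3 supplies the lower bounds.

**Lemma 1.** *There is a ball $B=B(p,r)$ that lies in the funnel at all times and has the following property. For each $\theta\in(0,r]$, finitely many timer intervals of a fixed length bring the state into $B(p,\theta)$ without violating (2), for all $f\in\mathcal F_L$ and $W\le1$.*

*Proof.* Follow a segment from $x_0$ to a point where $\rho>\rho_{\max}$. Let $p$ be its first point with $\rho(p)\ge\rho_{\max}-\gamma_\infty/2$. By concavity, $\rho(x_0)\le\rho\le\rho(p)<\rho_{\max}$ on $[x_0,p]$. For small $r,s_0>0$, the ball $B(p,r)$ is therefore always in the funnel, and the closed $r$-neighborhood of $[x_0,p]$ is in it for $t\le s_0$.

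Take $s\le\min(s_0,1)$ and apply $u_i=g(x_i)^+(p-x_0)/s$ on $m$ intervals of length $s/m$. Within the neighborhood, $|\dot x|\le C/s$ and hence $|x(t)-x_i|\le C/m$. This gives
$$|\dot x-(p-x_0)/s|\le C+C/(sm).$$
The deviation from uniform motion along the segment is at most $C(s+1/m)$. Choose $s$ and $m$ to make this less than $\theta$. ∎

For the rest of this section, translate $p$ to $0$ and put $u=g(0)^+\mu$. Then $g(x)u=G(x)\mu$ with $G(0)=I$. Shrink $r$ so that $\|G-I\|\le1/2$ on $B$. Let $M\ge1$ bound $|f|$ on $B$ for all $f\in\mathcal F_L$. Let $\Lambda\ge L$ be a common Lipschitz constant on $B$ of the fields $f+G\mu$ with $|\mu|\le30M$. Fix $\theta>0$ with
$$\Lambda\theta\le\frac1{320n},\qquad 40M\theta\le r.$$
A *step* means holding an input for time $\theta$, with $\delta_i=\infty$.

**Lemma 2.** *Let $0<\epsilon\le1/2$, $W\le\epsilon/24$ and $|q|\le4\theta$. From any state in $B(0,5\theta)$, $O(\ln(1/\epsilon))$ steps suffice to reach $B(q,\epsilon\theta)$ and to determine $f(q)$ within $\epsilon$, without leaving $B$.*

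*Proof.* Start with the estimate $b=0$. From state $x$, take a step with
$$\mu=G(q)^{-1}\big((q-x)/\theta-b\big),$$
observe the new state $x^+$, and set $b^+:=b+(x^+-q)/\theta$.

Let $Z:=|x-q|/\theta+4|b-f(q)|$. Initially $Z\le13M$, and this bound implies $|\mu|\le28M$. During the step,
$$\dot x=(q-x)/\theta+f(q)-b+e(t),\qquad |e(t)|\le\Lambda|x(t)-q|+W.$$
It follows that $|x(t)-q|\le2\theta(Z+W)$, so the state stays in $B$. The mean $\bar e$ of $e$ satisfies $|\bar e|\le(Z+W)/20+W$.

Since $(x^+-q)/\theta=f(q)-b+\bar e$ and $b^+-f(q)=\bar e$,
$$Z^+\le Z/4+5|\bar e|\le Z/2+6W.$$
Thus $Z\le13M$ persists, and $Z\le13M2^{-j}+12W$ after $j$ steps. ∎

**Theorem 2.** *Under Assumptions 1 and 2, for small $\tau$ and $W$, there are admissible controllers, independent of $T$, with the following guarantees for $T\ge2$.*

1. *For $(\mathcal F_L,W)$ and every $n$, $N(T)\le C\big(T/\ln T+T/\ln(1/W)\big)$.*
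2. *For $(\mathcal F_L^1,0)$ and every $n$, $N(T)\le C\ln T$, provided $g$ has a locally Lipschitz derivative.*
3. *For $(\mathcal F_L,0)$ and $n=1$, $N(T)\le C+\alpha(T)$, with $\alpha$ as in Theorem 1.*

*Proof.* Each controller begins by reaching $B(0,\theta)$ with Lemma 1.

*Part 1.* Let $24W\le\epsilon\le\epsilon_0:=(\Lambda\theta/5)^2$. Apply Lemma 2 at all points of an $\epsilon\theta$-net of $B(0,4\theta)$, finishing at $0$. This costs $O(\epsilon^{-n}\ln(1/\epsilon))$ events. Choose any $\hat f\in\mathcal F_L$ that matches the measurements within $\epsilon$. One exists because $f$ qualifies. Then $|\hat f-f|\le3\epsilon$ on $B(0,4\theta)$.

The controller now repeats a cycle of two events, starting from a state $x\in B(0,\theta)$. For $|\nu|\le2$, the noise-free model with drift $\hat f$ and input $\mu=\nu-\hat f(0)$ stays in $B(0,3.1\theta)$ for one step. It ends at $x+\theta\nu+\theta e(\nu)$, where $e$ is continuous and $|e|\le1$. By Brouwer's theorem, $\nu\mapsto-x/\theta-e(\nu)$ has a fixed point in $B(0,2)$. That input steers the model to $0$. By Grönwall's inequality, it steers the plant into $B(0,4\epsilon\theta)$ without leaving $B(0,4\theta)$.

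Next, hold $\mu=-\hat f(0)$. Then $|\dot x|\le\Lambda|x|+4\epsilon$, so $|x|\le5\epsilon e^{\Lambda t}/\Lambda$ after time $t$. The state remains in $B(0,\theta)$ for the time
$$H(\epsilon):=\frac{\ln(1/\epsilon)}{2\Lambda}\ge\theta,$$
after which the cycle ends.

Set $W_0:=\epsilon_0/24$ and $\epsilon_j:=\max(2^{-j/(2n)},24W)$. Run epochs $j=j_0,j_0+1,\dots$, where $2^{-j_0/(2n)}\le\epsilon_0$. Epoch $j$ builds a model with $\epsilon=\epsilon_j$ and performs $\lceil2^j/H(\epsilon_j)\rceil$ cycles. It lasts at least $2^j$ and costs at most
$$C\big(j2^{j/2}+2^j/j+2^j/\ln(1/W)\big)$$
events. Summing over $j\le\max(j_0,1+\log_2T)$ proves the claim.

*Part 2.* Put $\xi=x/\theta$ and $\nu=\mu+f(0)$. For small $(\xi,\nu)$, the Lipschitz bound and linearization show that one step satisfies
$$|\xi^+-\xi-\nu|\le2\Lambda\theta(|\xi|+|\nu|),\qquad \xi^+=E_1\xi+E_2\nu+O(|\xi|^2+|\nu|^2),\tag{4}$$
uniformly over $\mathcal F_L^1$. The matrices $E_1,E_2$ are unknown, and $\|E_2-I\|\le1/2$.

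A round at level $s$ starts with $|\xi|\le s$ and a known $\hat\mu$ such that $|\hat\mu+f(0)|\le s$. Lemma 2 provides a first round with $s$ as small as required. Write $\mu=\hat\mu+\omega$ and $a:=20ns$.

For each vertex $(\xi^\circ,\omega^\circ)$ of the simplex $\{0,ae_1,\dots,ae_{2n}\}\subset\mathbb R^{2n}$, take a positioning step with $\omega=\xi^\circ-\xi$, followed by a test step with $\omega=\omega^\circ$. By (4) and induction, $|\xi|\le3a$ at these events. The positioning error is at most $s+16\Lambda\theta a\le a/(10n)$. Hence the simplex of tested pairs has edge matrix $a(I+E)$ with $\|E\|\le1/3$.

Let $\Psi$ be the affine interpolant of the test results. It differs from
$$(\xi,\omega)\mapsto E_1\xi+E_2(\omega+\hat\mu+f(0))$$
by $O(s^2)$ in its constant term and by $O(s)$ in its linear part. At the current $\xi$, the equations $\Psi(\xi,\omega_1)=0$ and $\Psi(0,\omega_2)=0$ therefore have solutions of size $O(s)$. Take a step with $\omega_1$, and then replace $\hat\mu$ by $\hat\mu+\omega_2$. Both $|\xi|$ and $|\hat\mu+f(0)|$ are now $O(s^2)$.

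Hold $\hat\mu$ for time $H(s)$. During this time $|\xi|\le Cs^{3/2}\le s^{5/4}$, so the next round has level $s^{5/4}$. Each round costs $4n+4$ events, and the holding times grow geometrically.

*Part 3.* The inputs $\mu=\pm4M$ move the state monotonically, at a speed between $M$ and $7M$. The state threshold in (3) can therefore stop it at any chosen level in $B$.

Starting from $|x|\le r/4$, move successively to $-r/2$, $0$, $-r/2$ and $\epsilon$, where $\epsilon>0$ is small. Each move takes at least $r/(28M)$. The durations $T_1,T_2$ of the two upward moves satisfy
$$T_2-T_1=\int_0^\epsilon\frac{dx}{f(x)+4MG(x)}.$$
By the mean value theorem, $b:=\epsilon/(T_2-T_1)-4M$ is within $\Lambda\epsilon$ of $f(0)$. Holding $\mu=-b$ gives $|x|\le2\epsilon e^{\Lambda t}\le r/4$ for the time $\Lambda^{-1}\ln(r/(8\epsilon))$.

A round of five events can thus last arbitrarily long. Let round $j$ last at least until $\alpha\ge5j$. ∎

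**Remark 1.** If $f$ is known and $W=0$, the first cycle of Part 1 with $\hat f=f$ reaches an equilibrium, so finitely many events suffice. The noise-free growth rates in Theorem 1 are entirely due to the unknown drift.

## V. Lower Bounds

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $n\ge4$, constant $g$ and any $\tau>0$. There are $c,T_0>0$, depending only on $L,\tau,D$, with the following properties.*

1. *For each controller admissible for $(\mathcal F_L,0)$, there is a single $f\in\mathcal F_L$ such that*
$$N(T)\ge\frac{LT}{100\ln T}\qquad\text{for all }T\ge T_0.$$
2. *For each controller admissible for $(\mathcal F_L^1,0)$, there is $f\in\mathcal F_L^1$ such that $N(T)\ge c\ln T$ for all $T\ge T_0$.*
3. *For each controller admissible for $(\mathcal F_L,W)$ with $W>0$, some allowed drift and noise give $N(T)\ge LT/\ln(1+LD/W)$ for all $T$.*

Replacing $gu$ by $u$, we may take $g=I$. For Parts 1 and 2, we rescale time so that $L=2$. We also reduce to $n=4$ by using drifts that act on, and depend on, only the first four coordinates. The other coordinates then move with known velocities, so their exit times can be absorbed into $h_i$. The only consequence of (2) that we use is that trajectories have diameter at most $D$.

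The proof tracks the distance from the newest sample to the older trajectory. In the Lipschitz case, the $k$th event shrinks this distance by at most a polynomial factor, while holding the input enlarges it exponentially.

### A. Spiral Drifts

Identify $\mathbb R^4$ with $\mathbb C^2$, let $J$ be multiplication by the imaginary unit, and set $A:=I+J$ and $\ell:=1/100$. Call $f$ *spiral* if $x\mapsto f(x)-Ax$ is $\ell$-Lipschitz. Then $\operatorname{Lip}f\le3/2$.

An *orbit* is a solution on $\mathbb R$ of $\dot y=f(y)+u$ with constant $u$. An *arc* is the image under an orbit of a closed time interval of length at most $\sigma$. Here $\sigma$ is a sufficiently small absolute constant. Throughout this subsection, $f$ is spiral and all constants are absolute.

The velocity $v$ of an orbit satisfies $|\dot v-Av|\le\ell|v|$ almost everywhere. Since $\langle Av,v\rangle=|v|^2$, speeds grow at an exponential rate between $1-\ell$ and $1+\ell$. Likewise, the flow $\Phi$ of $f+u$ satisfies
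$$e^{(1-\ell)t}|p-q|\le|\Phi_tp-\Phi_tq|\le e^{(1+\ell)t}|p-q|,\qquad t\ge0.\tag{5}$$

More generally, let $\dot y=f(y)+u+w(t)$, where $w$ is Lipschitz and $|\dot w|\le\ell|\dot y|$. The length $\lambda$ of $y$ over $[s,t]$ satisfies
$$(1-2\ell)\lambda\le|\dot y(t)|-|\dot y(s)|\le\tfrac32|y(t)-y(s)|+\ell\lambda.$$
Hence
$$\operatorname{length}(y|_{[s,t]})\le2|y(t)-y(s)|.\tag{6}$$

The rotation $J$ prevents orbits with different inputs from following each other for long.

**Lemma 3.** *Let $z$ be an orbit with input $u$ and $V:=|\dot z(0)|>0$. Let $\Gamma$ be an arc with input $u+b$, and let $0<\eta\le R\le\sigma V$.*

*(a) If $b\ne0$, the times $t\in[0,\sigma]$ with $\operatorname{dist}(z(t),\Gamma)\le R$ are covered by four intervals of length $C\sqrt{R/V+R/|b|}$.*

*(b) The points $q\in B(z(0),R)$ with $\operatorname{dist}(\Phi_tq,\Gamma)\le\eta$ for some $t\in[0,\sigma]$ form a set of volume at most $CR^2\eta^2$.*

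*Proof.* In this proof, implied constants are independent of $\sigma$. Put $F:=f+u$ and $e:=\dot z(0)/V$. Decompose vectors as $a=a_\parallel e+a_\perp$ with $a_\perp\perp e$.

Let $y(s)$ be the orbit parametrizing $\Gamma$, and let $v:=\dot y$. Call a parameter $s$ of $\Gamma$ *close* if $y(s)$ is within $3R$ of $z([0,\sigma])$. If none is close, both sets in the lemma are empty. Otherwise, let $S$ be the interval between the first and last close parameters.

By (6), $y(S)$ has length $O(\sigma V)$ and lies within $O(\sigma V)$ of $z(0)$. In this region $F=V(e+O(\sigma))$, and $\pi:=F/F_\parallel$ is $C/V$-Lipschitz. For $s\in S$ there is thus a unique $t(s)=O(\sigma)$ such that
$$\Delta(s):=y(s)-z(t(s))\perp e.$$
Moreover, for $t\in[0,\sigma]$,
$$|y(s)-z(t)|\le3R\quad\Longrightarrow\quad|t-t(s)|\le6R/V,\quad|\Delta(s)|\le CR.\tag{7}$$
Differentiation gives $t'(s)=v_\parallel/F_\parallel(z(t(s)))$ and
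$$\Delta'=\beta+O(|v||\Delta|/V),\qquad\beta:=v-v_\parallel\pi(y).\tag{8}$$

We claim that $S$ splits into at most four intervals, on each of which $\langle\beta,\nu\rangle\ge|\beta|/2$ for a fixed unit vector $\nu$.

*Case 1: $|v_\perp(s_0)|\ge|v(s_0)|/100$ for some $s_0\in S$.* Then $\beta=v_\perp(s_0)+O(\sigma|v(s_0)|)$ on $S$. One interval suffices, and $|\beta|\ge c|v|$.

*Case 2: $|v_\perp|<|v|/100$ throughout $S$.* Then $v_\parallel$ has constant sign. Put $\omega:=v_\perp/v_\parallel$. Since $F(y)=v-b$,
$$\beta=\frac{v_\parallel}{F_\parallel(y)}\,(b_\perp-b_\parallel\omega).\tag{9}$$
The derivative $\omega'$ is the image of $\dot v/v_\parallel$ under $a\mapsto a_\perp-a_\parallel\omega$. This map annihilates $v$, fixes $Je$, and has norm at most $2$. From $|\dot v-v-Jv|\le\ell|v|$ we obtain $|\omega'-Je|\le1/10$.

Choose an orthonormal basis of $e^\perp$ in which all three coordinates of $Je$ equal $1/\sqrt3$. Each coordinate of $\omega$ increases at rate at least $1/3$. By (9), each coordinate of $\beta$ changes sign at most once. On each of the resulting intervals, $\beta$ stays in one closed orthant. Its normalized sign vector serves as $\nu$, which proves the claim.

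Shrink each interval to the interval $S'$ between its first and last close parameters, discarding it if there are none. Put $\lambda:=\int_{S'}|\beta|$ and $\bar\Delta:=\max_{S'}|\Delta|$. Since $\int_S|v|\le C\sigma V$, integrating (8) and using (7) gives
$$\lambda/2\le CR+C\sigma\bar\Delta,\qquad\bar\Delta\le CR+\lambda+C\sigma\bar\Delta.$$
For small $\sigma$, it follows that
$$\lambda+\bar\Delta+\int_{S'}|\Delta'|\le CR.\tag{10}$$

*(a)* Let $V':=\max_S|v|\le2V+|b|$. By (7), the times associated with $S'$ lie in an interval of length $C(|S'|V'+R)/V$. In Case 1, (10) gives $|S'|V'\le CR$, which suffices.

In Case 2,
$$\int_{S'}|b_\perp-b_\parallel\omega|\ge c|b||S'|^2.$$
Indeed, if $|b_\perp|\ge|b_\parallel|$, the integrand is at least $|b|/2$. Otherwise, a coordinate of $b_\perp-b_\parallel\omega$ is monotone with slope of magnitude at least $c|b|$. Now (9) and (10) give $V'|b||S'|^2\le CRV$. Therefore
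$$(|S'|V'/V)^2\le\frac{CRV'}{V|b|}\le C\Big(\frac R{|b|}+\frac RV\Big).$$

*(b)* For $|t|\le1$ and $|\Delta|\le CR$, the map $(t,\Delta)\mapsto\Phi_{-t}(z(t)+\Delta)$ is $C$-Lipschitz in $\Delta$. It is $CR$-Lipschitz in $t$, because
$$\Phi_{-h}(z(t+h)+\Delta)=z(t)+\Delta+O(|h||\Delta|).$$
The total variation of $t(s)$ is $O(\sigma)$. By (10), the curve $Y(s):=\Phi_{-t(s)}y(s)$, $s\in S'$, therefore has length at most $CR$ and stays within $CR$ of $z(0)$.

Suppose $q\in B(z(0),R)$ and $|\Phi_tq-y(s)|\le\eta$. Then $|y(s)-z(t)|\le3R$. By (5) and (7), $q$ lies within $\eta$ of one of the surfaces
$$\{\Phi_hY(s):\ s\in S',\ |h|\le6R/V\}.$$
Each surface is a $C$-Lipschitz image of a square of side $CR$. Its $\eta$-neighborhood is covered by $C(R/\eta)^2$ balls of radius $2\eta$, which gives the volume bound. ∎

A small displacement can now keep an entire future orbit away from many arcs.

**Lemma 4.** *Let $K$ be a union of $m\ge1$ arcs with arbitrary inputs, and let $0<R\le\sigma|f(p)+u|/2$. Some $q\in B(p,R)$ satisfies*
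$$\operatorname{dist}(\Phi_tq,K)\ge cRm^{-1/2}e^{t/2}\qquad\text{for all }t\ge0.$$

*Proof.* Fix $t\in\{0,\sigma,2\sigma,\dots\}$ and $0<\eta_0\le R$. By (5), the set $\Phi_tB(p,R)$ is covered by $Ce^{8\ell t}$ balls of radius $R_t:=Re^{(1-\ell)t}$ centered in that set. The speeds at the centers are at least $|f(p)+u|e^{(1-\ell)t}/2$. Lemma 3(b) thus applies to each ball and each arc, with $\eta=\eta_0e^{t/2}$.

The map $\Phi_{-t}$ multiplies volume by at most $e^{-4(1-\ell)t}$. Hence the points of $B(p,R)$ whose orbits come within $\eta_0e^{t/2}$ of $K$ during $[t,t+\sigma]$ have volume at most
$$Cm\,e^{8\ell t}R_t^2\eta_0^2e^te^{-4(1-\ell)t}=CmR^2\eta_0^2e^{-(1-10\ell)t}.$$
For $\eta_0=cR/\sqrt m$, the sum over $t$ is less than the volume of $B(p,R)$. ∎

The next lemma turns a fictitious noise into a change of drift that vanishes on a given set.

**Lemma 5.** *Let $K$ be compact, $w$ Lipschitz, and $\dot y=f(y)+u+w$ on $\mathbb R$. Suppose that, for some $\kappa\le\ell$,*
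$$|\dot w|\le\kappa|\dot y|\ \text{ a.e.},\qquad|w|\le\kappa\operatorname{dist}(y,K).\tag{11}$$

*(a) There is $\Theta:\mathbb R^4\to\mathbb R^4$ with $\Theta=0$ on $K$, $\Theta\circ y=w$, and $\operatorname{Lip}\Theta\le2\kappa$.*

*(b) Suppose also that $w\in C^1$ is supported in an interval $I$ of length at most $\sigma$, on which $|\dot y|\ge\epsilon$ and $\operatorname{dist}(y,K)\ge\epsilon$, where $0<\epsilon\le1$. Then the Lipschitz bound in (a) can be replaced by $\|\Theta\|_{1,1}\le C\epsilon^{-2}\|w\|_{1,1}$.*

*Proof.* By (6) and (11), $|w(t)-w(s)|\le2\kappa|y(t)-y(s)|$. The prescribed values thus define a $2\kappa$-Lipschitz map on $K\cup y(\mathbb R)$. Kirszbraun's theorem gives (a).

For (b), let $I'$ be the $\sigma$-neighborhood of $I$. Since $|\ddot y|\le2|\dot y|$, there is a unit vector $e$ such that $\xi:=\langle y,e\rangle$ satisfies $\dot\xi\ge|\dot y|/2\ge\epsilon/4$ on $I'$. Let $\tilde w:=w\circ(\xi|_{I'})^{-1}$, extended by zero. Its derivatives of order $j\le2$ are bounded almost everywhere by $C\epsilon^{-j}\|w\|_{1,1}$.

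Take a smooth cutoff $\zeta$ that equals $1$ on $y(I)$, vanishes at distance at least $\sigma\epsilon/4$ from $y(I)$, and has $|D^j\zeta|\le C\epsilon^{-j}$ for $j\le2$. It vanishes on $K$ and, by (6), on $y(\mathbb R\setminus I')$. Set $\Theta(x):=\zeta(x)\tilde w(\langle x,e\rangle)$. ∎

### B. Construction of the Drift

Fix an admissible controller. We may decrease $\tau$ so that $\tau\le\sigma$. Constants may now depend on $\tau$ and $D$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\chi(0)=1$ and $\int\chi=1$.

For the closed loop with a given spiral drift, let $y_j$ be the orbit with input $u_j$ and $y_j(t_j)=x_j$. For $k\ge1$, define
$$K_k:=\{x_0\}\cup\bigcup_{0\le j\le k-2}y_j\big([t_j-\tau/k,\ t_{j+1}]\big),$$
$$d_k:=\min\big\{\operatorname{dist}(x_k,K_k),\ |\dot y_{k-1}(t_k)|\big\},\qquad P_k:=C_0(k+t_k).$$
Thus $K_k$ contains the older trajectory pieces, each extended slightly backward. Since $x_0\in K_k$, we have $d_k\le D$. The constant $C_0$ is chosen large in terms of $\tau$ and $D$, so that a factor $P_k$ absorbs the fixed constants in the next lemma.

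**Lemma 6.** *Let the controller be admissible for $(\mathcal F_2,0)$. Let $f_k$ satisfy $|f_k(x_0)|=1$ and $\operatorname{Lip}(f_k-A)\le\ell/2$, with $t_k<\infty$ and $d_k>0$. Let $\kappa,\kappa'\in(0,P_k^{-2}]$. At most two corrections from Lemma 5(a), with parameters $\kappa$ and $\kappa'$, produce a drift $f_{k+1}$ such that:*

- *$f_{k+1}=f_k$ on the trajectory up to time $t_{k-1}$;*
- *the events $(t_i,x_i)$, $i\le k$, are unchanged;*
- *$t_{k+1}<\infty$ and*
$$d_{k+1}\ge\kappa\kappa'P_k^{-20}e^{(t_{k+1}-t_k)/2}\,d_k,\tag{12}$$
*where $d_k$ refers to $f_k$, and $t_{k+1},d_{k+1}$ refer to $f_{k+1}$.*

*Proof.* Write $d=d_k$ and $P=P_k$. All drifts below are spiral because $4P^{-2}\le\ell/2$.

*Step 1: the controller cannot stop the state.* Let $V^-:=|\dot y_{k-1}(t_k)|\ge d$ and $s_1:=\tau d/(8V^-)$. For a small absolute constant $c_1$, put
$$\vartheta(t):=t+c_1\kappa s_1(t-t_k)\chi\big((t-t_k)/s_1\big).$$
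This increasing map fixes $t_k$ and is the identity for $|t-t_k|\ge s_1$. It satisfies $|\dot\vartheta-1|\le Cc_1\kappa s_1$ and $|\ddot\vartheta|\le Cc_1\kappa$.

The curve $y:=y_{k-1}\circ\vartheta$ solves $\dot y=f_k(y)+u_{k-1}+w$ with
$$w=(\dot\vartheta-1)\,\dot y_{k-1}\circ\vartheta.$$
For $|t-t_k|\le s_1$, we have $|y-x_k|\le d/4$, $|w|\le Cc_1\kappa d$ and $|\dot w|\le Cc_1\kappa|\dot y|$. Thus (11) holds with $K=K_k$, and Lemma 5 gives a correction $\Theta$.

Under $f_k+\Theta$, the trajectory up to $t_{k-1}$ is unchanged. The next piece follows the same path as before and reaches $x_k$ at the same time. Rule (3) therefore produces the same event, and the controller chooses the same $u_k$. However, $|\Theta(x_k)|=c_1\kappa\tau d/8$. One of $f_k$ and $f_k+\Theta$, which we call $f$, consequently has
$$V:=|f(x_k)+u_k|\ge\kappa d/P.$$
From now on, orbits refer to $f$. The set $K_k$ is unchanged, and still $|\dot y_{k-1}(t_k)|\ge d$.

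*Step 2: the next orbit leaves the old trajectory.* Let $z$ be the orbit with input $u_k$ and $z(0)=x_k$. The set $K_{k+1}$ is a union of at most $P$ arcs. Put
$$\tau_k:=\frac\tau k-\frac\tau{k+1}\ge P^{-2},\qquad R:=\kappa dP^{-9}.$$
Suppose $|z(t)-y_j(s)|\le R$, where $t\in[\tau_k/2,\tau_k]$, $j\le k-1$ and $s\in[t_j-\tau/(k+1),t_{j+1}]$. With $b:=u_j-u_k$, Grönwall's inequality in backward time gives
$$|x_k-y_j(s-t)|\le2(R+|b|).$$
If $j\le k-2$, then $y_j(s-t)\in K_k$, so the left side is at least $d$. If $j=k-1$, then $s-t\le t_k-\tau_k/2$, so it is at least $\tau_kd/8$ by (6). In both cases,
$$|b|\ge\tau_kd/32\ge\kappa d/P.$$

By Lemma 3(a), the times in $[\tau_k/2,\tau_k]$ at which $z$ is within $R$ of $K_{k+1}$ are covered by at most $4P$ intervals of length $CP^{-4}$. Their total length is at most $\tau_k/4$, so some gap has length at least $P^{-3}/20$. With $s_2:=P^{-4}$, we obtain an interval
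$$I=[t^*-s_2,\ t^*+s_2]\subset(0,\tau)\quad\text{on which}\quad\operatorname{dist}(z,K_{k+1})>R.$$

*Step 3: deflecting the orbit.* For $|a|\le a_0:=\kappa'RP^{-5}$, let $z_a$ agree with $z$ before $I$ and solve
$$\dot z_a=f(z_a)+u_k+w_a,\qquad w_a(t):=\chi\big((t-t^*)/s_2\big)a.$$
On $I$, Grönwall's inequality gives $|z_a-z_{a'}|\le Cs_2|a-a'|$. Hence
$$z_a(t^*+s_2)=z(t^*+s_2)+s_2a+E(a),\qquad E(0)=0,\quad\operatorname{Lip}E\le Cs_2^2\le s_2/2.$$
By the contraction principle, these endpoints cover the ball of radius $R':=a_0P^{-5}$ about $z(t^*+s_2)$. Lemma 4 lets us choose $a$ such that
$$\operatorname{dist}(z_a(t),K_{k+1})\ge R'P^{-1}e^{t/2}=\kappa\kappa'dP^{-20}e^{t/2}\qquad(t\ge\tau).\tag{13}$$

On $I$, we have $|\dot z_a|\ge V/2$ and $\operatorname{dist}(z_a,K_{k+1})\ge R/2$. Also $|w_a|\le a_0$ and $|\dot w_a|\le C\kappa'R/P$. Thus (11) holds with $\kappa'$ and $K=K_{k+1}$. Add the resulting correction to $f$ to obtain $f_{k+1}$.

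The trajectory up to $t_k$ lies in $K_{k+1}$ and is unaffected. The next piece is $z_a(\cdot-t_k)$. Its speed is at least $Ve^{t/2}/4$ at elapsed time $t\ge\tau$, so $z_a$ is unbounded by (6). Admissibility gives $\tau\le t_{k+1}-t_k<\infty$. The speed bound and (13) now yield (12). ∎

*Proof of Theorem 3.* The input $u_0$ does not depend on the drift. Choose a unit vector $b_0$ with $|b_0+u_0|\ge1$, and set $f_1(x):=A(x-x_0)+b_0$. By (6), $t_1\le2D$ and $d_1\ge\tau/2$.

*Part 1.* Apply Lemma 6 for $k=1,2,\dots$ with $\kappa=\kappa'=P_k^{-2}$. The corrections vanish at $x_0$, and their Lipschitz constants sum to at most $4C_0^{-2}\sum k^{-2}\le\ell/2$. The induction therefore continues indefinitely, and $f_k$ converges locally uniformly to some $f_\infty\in\mathcal F_2$.

For every $k$, the limit agrees with $f_k$ on its trajectory up to $t_{k-1}$. By uniqueness of solutions, $f_\infty$ generates exactly the constructed events.

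Multiplying the inequalities (12) and using $d_k\le D$ gives
$$t_k\le48k\ln\big(C_0(k+t_k)\big)+C.$$
Hence $t_k\le(48+o(1))k\ln k$, uniformly over controllers. Since $T<t_{N(T)}$ and $N(T)\le1+T/\tau$,
$$N(T)\ge\big(\tfrac1{48}-o(1)\big)\frac T{\ln T}.$$
Undoing the time rescaling replaces $T$ by $LT/2$ and proves the claim.

*Part 2.* Repeat the construction with the corrections of Lemma 5(b). Put
$$Q_k:=P_k/\min(1,d_k),\qquad\kappa=Q_k^{-6},\qquad\kappa'=Q_k^{-35}.$$
We check inductively that each correction has $\|\Theta\|_{1,1}\le P_k^{-2}$. All intermediate drifts and their limit are then spiral and belong to $\mathcal F_2^1$. The proof of Lemma 6 thus applies to a controller that is admissible only for that class.

In Step 1, (6) and the minimum inter-event time give $V^-\le4D/\tau$. Since $f_k\in\mathcal F_2^1$, it follows that $\|w\|_{1,1}\le C\kappa/s_1\le\kappa Q_k$. Lemma 5(b) applies with $\epsilon=1/Q_k$ and gives $\|\Theta\|_{1,1}\le\kappa Q_k^4\le P_k^{-2}$.

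In Step 3, $\|w_a\|_{1,1}\le Ca_0P_k^8\le\kappa'$. Lemma 5(b) applies with $\epsilon=Q_k^{-16}\le R/2$ and gives $\|\Theta\|_{1,1}\le\kappa'Q_k^{33}\le P_k^{-2}$.

Now (12) implies
$$D\ge d_{k+1}\ge Q_k^{-61}e^{(t_{k+1}-t_k)/2}.$$
Thus $t_{k+1}-t_k\le C\ln Q_k$ and $Q_{k+1}\le Q_k^C$. Since $Q_1\le C$, we obtain $t_k\le C^k$. Together with $T<t_{N(T)}$, this proves the claim.

*Part 3.* In the original time scale, take $f(x)=L(x-x_0)$. On $[t_i,t_{i+1})$, choose the constant noise $w=\pm We_1$ so that the first velocity component $v_1$ initially has magnitude at least $W$. Since $\dot v_1=Lv_1$,
$$W\big(e^{L(t_{i+1}-t_i)}-1\big)/L\le D.$$
Every inter-event time is therefore at most $L^{-1}\ln(1+LD/W)$. ∎

A controller admissible for $(\mathcal F_L,W)$ is also admissible for $(\mathcal F_L,0)$, and $N(T)\ge1$ covers the range $2\le T\le T_0$. Theorems 2 and 3 therefore prove Theorem 1.

## VI. Conclusion

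For an "always" task without noise, learning can drive the average event rate to zero. When $n\ge4$ and the input matrix is constant, however, an unknown Lipschitz drift allows only a logarithmic saving over periodic sampling in the worst case. A Lipschitz derivative reduces the total count to order $\ln T$, and scalar systems allow arbitrarily slow growth.

The lower bounds for $n=2,3$ remain open, since our argument needs both a rotation without real eigenvectors and enough room for curves to avoid each other. Randomized controllers are also not covered. The controllers given here establish asymptotic orders. Unlike the feedback of [4], they need a bound on the drift, and their constants have not been optimized for practical horizons.
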